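# Bilevel Split Variational Inequalities with Conflicting Criteria: Reduced Dynamics and Strong Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alakoya, Moutari, Mewomo and Adeniran proposed an extragradient method for bilevel split variational inequalities with several strongly monotone upper-level criteria. Their convergence proof needs the criteria to have a common solution, which their hypotheses do not guarantee. We analyse the same method in Hilbert spaces without this requirement. The lower level is feasible, Lipschitz and pseudomonotone, with a weak closedness property. The criteria are Lipschitz, but need be neither compatible nor individually monotone.

Suppose that the weighted sum of the criteria, averaged over short blocks of iterations, is uniformly strongly monotone. We prove that the iterates are then relatively compact in norm, identify their cluster set, and give a necessary and sufficient condition on the weights for strong convergence. This condition holds whenever a common solution exists. A planar example shows that the restriction on block lengths has the optimal order for power-law steps. Compactness persists when the averaged sum is coercive and strongly monotone only up to a compact linear operator.

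**Keywords:** bilevel split inverse problems, variational inequalities, extragradient method, projected dynamical systems, averaging.

## 1. Introduction

### 1.1. Background

A planner who selects among the equilibria of a multi-class network usually has several objectives, and these usually disagree. The multi-space bilevel split variational inequality problem (MSBSVIP) of [1] asks for an equilibrium that satisfies all of them at once. The method of [1] takes one extragradient step for each class and combines the results with weights that may change at every iteration.

The main result of that paper, [1, Theorem 4.8], asserts strong convergence to the unique solution when every criterion is strongly monotone. However, each criterion then selects its own point, and these points need not be compatible (Example 3.1). Solvability is therefore an additional hypothesis of that theorem. We determine what the method does without it.

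### 1.2. Literature Review

Split variational inequalities were introduced by Censor, Gibali and Reich [10]. The method of [1] combines Tseng's step [19] with Yamada's hybrid steepest descent method [20], and a related scheme appears in [15]. General results for one strongly monotone criterion are given in [8, 9]. Iiduka [13] minimises a fixed sum of convex objectives over common fixed points, so the appearance of a weighted sum for constant weights is to be expected. Aoyama and Kimura [2] allow a varying upper level, provided that its values on the feasible set do not vary. Attouch and Czarnecki [3] and, recently, Boţ, Chenchene and Hulett [6] study monotone hierarchical problems with a fixed upper level.

Describing an iteration through a limiting differential equation is the method of Kushner and Clark [14] and Benaïm [4]. The closest result in spirit is that of Shah and Borkar [17], who obtain a projected dynamical system [12] from local projections in finite dimensions.

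In Hilbert space, bounded iterates need not have norm-convergent subsequences, and small lower-level residuals give only weak feasibility. We obtain compactness by comparing the iterates with a solution of an evolution inclusion. The comparison adapts the idea behind Bénilan's uniqueness theorem for integral solutions [5].

### 1.3. Contribution of this Paper

All results use Assumption A of Section 4, which covers the lower level, Lipschitz continuity of the criteria, and the parameters. No error bound is assumed.

1. If the block averages of the aggregate criterion are coercive and strongly monotone up to a compact linear operator (Assumption B), the iterates approach trajectories of a projected dynamical system in norm (Theorem 4.5).
2. If these averages are uniformly strongly monotone, we identify the cluster set and characterise strong convergence (Theorem 4.6). This contains [1, Theorem 4.8] in the solvable case, settles the unsolvable case, and permits non-monotone criteria.
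3. For power-law steps $\alpha_m$, the permitted block length $o(\alpha_m^{-1/2})$ cannot be replaced by $O(\alpha_m^{-1/2})$ (Theorem 4.7).
4. In the strongly monotone case, we describe the behaviour for generic weights and prove an optimal stability estimate. We also treat nonconvex potentials with countably many stationary points, for weights that have a mean (Section 5).

Section 2 collects tools and Section 3 states the problem. Section 4 contains the convergence analysis, Section 5 gives applications, and Section 6 concludes.

## 2. Tool Box

All Hilbert spaces are real. For a nonempty closed convex set $C$, we write $P_C$ for the projection, $N_C$ for the normal cone, and
$$\mathrm{VI}(C,A)=\{x\in C:\ -Ax\in N_C(x)\}.$$

**Definition 2.1.** An operator $A:H\to H$ is *$\delta$-strongly monotone*, where $\delta>0$, if $\langle Ax-Ay,x-y\rangle\ge\delta\|x-y\|^2$ for all $x,y$. It is *monotone* if this holds with $\delta=0$. It is *pseudomonotone* if $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge0$.

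**Lemma 2.2** ([11, 20]). *If $A$ is continuous and pseudomonotone, then*
$$\mathrm{VI}(C,A)=\{x\in C:\ \langle Az,z-x\rangle\ge0\ \ \forall z\in C\},$$
*and this set is closed and convex. If $A$ is Lipschitz and strongly monotone, the set is a singleton.*

**Lemma 2.3** (Opial [16]). *Let $S\ne\emptyset$. If $\lim_j\|z_j-q\|$ exists for every $q\in S$ and all weak cluster points of $\{z_j\}$ lie in $S$, then $\{z_j\}$ converges weakly to a point of $S$.*

**Lemma 2.4** ([7, Theorem 3.6 and Lemma 3.1]). *For $f\in L^2(s,T;H)$ and an initial value in $C$, the inclusion $w'+N_C(w)\ni f$ has a unique absolutely continuous solution. Solutions $w,\tilde w$ with right-hand sides $f,\tilde f$ satisfy*
$$\|w(t)-\tilde w(t)\|\le\|w(s)-\tilde w(s)\|+\int_s^t\|f-\tilde f\|.$$

If a path $w$ in $C$ is differentiable at an interior time $t$, then
$$\langle\nu,w'(t)\rangle=0\qquad\text{for all }\nu\in N_C(w(t)),\tag{2.1}$$
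because $\langle\nu,w(\cdot)\rangle$ is maximal at $t$. An *entire solution* of an inclusion is a locally absolutely continuous function on $\mathbb R$ that satisfies it almost everywhere.

**Lemma 2.5.** *Let $g(t,x)$ be strongly measurable in $t\in\mathbb R$. Suppose that, for a.e. $t$, it is $K$-Lipschitz and $\delta$-strongly monotone in $x$, and that $\|g(t,q)\|\le\gamma$ for a fixed $q\in C$. Then*
$$w'+g(t,w)+N_C(w)\ni0$$
*has exactly one bounded entire solution. It satisfies $\|w-q\|\le\gamma/\delta$ and $\|w'\|\le\gamma+K\gamma/\delta$ a.e.*

*Proof.* Lemma 2.4 and Picard iteration solve the forward Cauchy problem. Monotonicity gives, for any two solutions,
$$\|w(t)-\tilde w(t)\|\le e^{-\delta(t-s)}\|w(s)-\tilde w(s)\|,\qquad t\ge s.$$
This proves uniqueness of a bounded entire solution. We also have
$$\tfrac12(\|w-q\|^2)'\le-\delta\|w-q\|^2+\gamma\|w-q\|.$$
Hence the solutions with $w(-n)=q$ stay within $\gamma/\delta$ of $q$. By the first estimate they converge locally uniformly, and their limit agrees on every forward half-line with a solution of the Cauchy problem. Finally, (2.1) gives $\|w'\|\le\|g(t,w)\|$. ∎

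We also use a standard compactness fact. If $B\subset\mathbb R^d$ is compact and convex, the measurable functions $\mathbb R\to B$ form a compact metrisable set in the weak* topology of $L^\infty$. Convergence in this set means convergence of the integrals over every bounded interval.

## 3. Problem Formulation

### 3.1. The MSBSVIP

Put $[N]=\{0,\dots,N\}$. For $i\in[N]$, let $C_i\subset H_i$ be nonempty, closed and convex, let $T_i:H\to H_i$ be bounded and linear, and let $A_i,F_i:H_i\to H_i$. Here $H_0=H$, $T_0=I$ and $F_0=F$. Define
$$S_i=\mathrm{VI}(C_i,A_i),\qquad \Psi=\bigcap_{i\in[N]}T_i^{-1}S_i.$$
The MSBSVIP asks for a point $x^*$ such that
$$x^*\in\mathrm{VI}(\Psi,F),\qquad T_ix^*\in\mathrm{VI}(S_i,F_i)\quad(i=1,\dots,N).\tag{3.1}$$

**Example 3.1.** Take $N=1$, $H_i=C_i=\mathbb R$, $T_i=I$, $A_i=0$, $Fx=2x$ and $F_1x=2(x-1)$. These data satisfy the hypotheses of [1], with parameters $\mu^i=1/4$ and $\eta^i=1/2$. But (3.1) requires both $x^*=0$ and $x^*=1$.

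### 3.2. Compromise Solutions and Reduced Dynamics

Let $\Delta$ be the probability simplex in $\mathbb R^{N+1}$. Given parameters $\mu^i,\eta^i>0$, with $\mu=\mu^0$, set
$$G_i=\mu F+\eta^i\mu^iT_i^*F_iT_i,\qquad G_\beta=\sum_{i\in[N]}\beta^iG_i\quad(\beta\in\Delta).$$
We call $G_\beta$ the *aggregate criterion*. Under Assumption A below, $\Psi$ is nonempty, closed and convex, and $G_\beta$ is Lipschitz. If $G_\beta$ is also strongly monotone, then $\mathrm{VI}(\Psi,G_\beta)$ consists of one point, the *compromise solution* $\bar x(\beta)$.

Since $T_i\Psi\subset S_i$, any solution of (3.1) satisfies
$$-G_\beta x^*\in N_\Psi(x^*)\qquad\text{for every }\beta\in\Delta.\tag{3.2}$$

For a measurable function $b:\mathbb R\to\Delta$, the *reduced dynamics* is
$$w'(t)+G_{b(t)}w(t)+N_\Psi(w(t))\ni0.\tag{3.3}$$
If $G_{b(t)}$ is $\delta$-strongly monotone for a.e. $t$, we denote its unique bounded entire solution by $w_b$.

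## 4. The Algorithm and Convergence Analysis

**Assumption A.** The set $\Psi$ is nonempty, and the following hold for every $i\in[N]$.

- **(A1)** $A_i$ is Lipschitz and pseudomonotone. If $y_n\in C_i$, $y_n\rightharpoonup y$ and $\|A_iy_n\|\to0$, then $y\in S_i$.
- **(A2)** $F_i$ is Lipschitz.
- **(A3)** $\alpha_m\in(0,1]$, $\alpha_m\to0$ and $\sum\alpha_m=\infty$. The weights $\beta_m\in\Delta$ satisfy $\beta_m^i\ge\beta_*>0$.
- **(A4)** $\mu^i,\eta^i,\lambda_0^i>0$ and $\eta^i\|T_i\|^2\le1$. Also $0<\kappa_m^i\to\kappa^i\in(0,1)$, $\phi_m^i\ge0$ and $\sum_m\phi_m^i<\infty$.

The closedness property in (A1) follows from weak lower semicontinuity of $\|A_i\cdot\|$ along sequences in $C_i$, which is the form in which condition (4.1) of [1] is used there. By Lemma 2.2, the property also holds for every continuous monotone $A_i$.

**Algorithm 4.1** ([1]). Choose $x_0\in H$. Given $x_m$, carry out Steps 1–3 for each $i\in[N]$, and then Steps 4–5.

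**Step 1.** $v_m^i=(I-\alpha_m\mu^iF_i)T_ix_m$.

**Step 2.** $y_m^i=P_{C_i}(v_m^i-\lambda_m^iA_iv_m^i)$.

**Step 3.** $z_m^i=y_m^i-\lambda_m^i(A_iy_m^i-A_iv_m^i)$, and
$$\lambda_{m+1}^i=\min\left\{\frac{\kappa_m^i\|v_m^i-y_m^i\|}{\|A_iv_m^i-A_iy_m^i\|},\ \lambda_m^i+\phi_m^i\right\},$$
where a quotient with zero denominator is $+\infty$.

**Step 4.** $u_m=\sum_{i\in[N]}\beta_m^i\big(x_m+\eta^iT_i^*(z_m^i-T_ix_m)\big)$.

**Step 5.** $x_{m+1}=(I-\alpha_m\mu F)u_m$.

For a partition of the nonnegative integers into consecutive finite blocks $I_k=[m_k,m_{k+1})$, write
$$\ell_k=|I_k|,\qquad a_k=\sum_{m\in I_k}\alpha_m,\qquad \bar\beta_k=\frac1{a_k}\sum_{m\in I_k}\alpha_m\beta_m.$$

**Assumption B.** There are a partition, constants $\delta,\delta_0,M_0>0$, and a compact linear operator $Q$ on $H$ such that:

- **(B1)** $\ell_ka_k\to0$;
- **(B2)** $G_{\bar\beta_k}+Q$ is $\delta$-strongly monotone for all large $k$;
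- **(B3)** $\langle G_{\bar\beta_k}x,x\rangle\ge\delta_0\|x\|^2-M_0$ for all $x$ and all large $k$.

When $Q=0$, condition (B3) follows from (B2). If $F$ is strongly monotone and the other $F_i$ are monotone, Assumption B holds for every weight sequence, with singleton blocks and $Q=0$. This covers the setting of [1]. For periodic weights and $\alpha_{m+1}/\alpha_m\to1$, it suffices that the average of the aggregate over one period be strongly monotone.

### 4.1. Convergence Analysis

Assumptions A and B hold throughout this subsection. The positive constants $c$ and $M$ may change from line to line. Put
$$D_m=\sum_{i\in[N]}\|v_m^i-y_m^i\|^2.$$
The first lemma adapts the standard estimates for Tseng's step; compare [1, Lemmas 4.2–4.7].

**Lemma 4.2.** *For all large $m$ and all $q\in\Psi$, with constants independent of $q$,*
$$\begin{aligned}\|x_{m+1}-q\|^2\le{}&\|x_m-q\|^2-2\alpha_m\langle G_{\beta_m}x_m,x_m-q\rangle-cD_m\\&+M\alpha_m^2(1+\|x_m\|+\|q\|)^2,\end{aligned}\tag{4.1}$$
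$$\|x_{m+1}-x_m\|\le M\big(\sqrt{D_m}+\alpha_m(1+\|x_m\|)\big).\tag{4.2}$$
*Moreover,*
$$n_j\to\infty,\quad x_{n_j}\rightharpoonup p,\quad D_{n_j}\to0\quad\Longrightarrow\quad p\in\Psi.\tag{4.3}$$

*Proof.* Lipschitz continuity bounds $\lambda_m^i$ away from zero. Since $\lambda_{m+1}^i\le\lambda_m^i+\phi_m^i$, this sequence has a positive limit. Hence there is $\kappa<1$ with $\|z_m^i-y_m^i\|\le\kappa\|v_m^i-y_m^i\|$ for all large $m$. We omit the index $m$ and put $R=1+\|x\|+\|q\|$.

We have
$$v^i-z^i=(v^i-\lambda^iA_iv^i-y^i)+\lambda^iA_iy^i.$$
The projection inequality and Lemma 2.2 therefore give $\langle v^i-z^i,y^i-T_iq\rangle\ge0$. Expanding squares, we get
$$\begin{aligned}\|z^i-T_iq\|^2&\le\|v^i-T_iq\|^2-\|v^i-y^i\|^2+\|z^i-y^i\|^2\\&\le\|T_i(x-q)\|^2-2\alpha\mu^i\langle F_iT_ix,T_i(x-q)\rangle\\&\quad-(1-\kappa^2)\|v^i-y^i\|^2+M\alpha^2R^2.\end{aligned}$$
Because $\eta^i\|T_i\|^2\le1$,
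$$\|x+\eta^iT_i^*(z^i-T_ix)-q\|^2\le\|x-q\|^2+\eta^i\big(\|z^i-T_iq\|^2-\|T_i(x-q)\|^2\big).$$
Convexity of the squared norm now yields
$$\|u-q\|^2\le\|x-q\|^2-2\alpha\langle(G_\beta-\mu F)x,x-q\rangle-2cD+M\alpha^2R^2.$$
In particular, $\|u-q\|\le MR$. Steps 1–4 also give
$$\|u-x\|\le M\big(\sqrt D+\alpha(1+\|x\|)\big),$$
and (4.2) follows from Step 5. Finally,
$$\|x_{m+1}-q\|^2\le\|u-q\|^2-2\alpha\mu\langle Fu,u-q\rangle+M\alpha^2R^2.$$
Replacing $u$ by $x$ in the inner product costs at most $M\alpha R\|u-x\|\le cD+M\alpha^2R^2$. This proves (4.1).

For (4.3), fix $i$ and put $y_j=y_{n_j}^i$. Then $y_j\rightharpoonup T_ip\in C_i$. If $\liminf\|A_iy_j\|=0$, then $T_ip\in S_i$ by (A1).

Otherwise, fix $z\in C_i$. The projection inequality and $D_{n_j}\to0$ show that
$$\varepsilon_j:=\max\{0,\langle A_iy_j,y_j-z\rangle\}\to0.$$
The points $z_j=z+\varepsilon_jA_iy_j/\|A_iy_j\|^2$ converge strongly to $z$ and satisfy $\langle A_iy_j,z_j-y_j\rangle\ge0$. Pseudomonotonicity gives $\langle A_iz_j,z_j-y_j\rangle\ge0$, and hence $\langle A_iz,z-T_ip\rangle\ge0$. Thus $T_ip\in S_i$ by Lemma 2.2. ∎

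The remaining arguments of this subsection use the algorithm only through (4.1)–(4.3). Put
$$X_k=x_{m_k},\qquad E_k=\sum_{m\in I_k}D_m.$$

**Lemma 4.3.** *For all large $k$ and all $q\in\Psi$, with $R=1+\|X_k\|+\|q\|$,*
$$\max_{m_k\le m\le m_{k+1}}\|x_m-X_k\|\le M\big(\sqrt{\ell_kE_k}+a_kR\big),\tag{4.4}$$
$$\|X_{k+1}-q\|^2\le\|X_k-q\|^2-2a_k\langle G_{\bar\beta_k}X_k,X_k-q\rangle-cE_k+M\ell_ka_k^2R^2.\tag{4.5}$$
*The sequence $\{x_m\}$ is bounded.*

*Proof.* By (4.1), the quantity $(1+\|q\|)^2+\|x_m-q\|^2$ grows by a factor of at most $1+M\alpha_m$ in one step. Since $a_k\to0$, we have $\|x_m\|\le MR$ throughout the block. Summing (4.2) and using the Cauchy–Schwarz inequality gives (4.4).

Next, sum (4.1) over $I_k$ and replace $x_m$ by $X_k$ in the inner products. By (4.4), this costs at most
$$Ma_kR\big(\sqrt{\ell_kE_k}+a_kR\big)\le\tfrac c2E_k+M'\ell_ka_k^2R^2.$$
Since $\sum_{I_k}\alpha_m^2\le a_k^2$, we obtain (4.5).

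Now fix $q$. By (B3) and the linear growth of the $G_i$, there is $\delta_1>0$ such that
$$\langle G_{\bar\beta_k}x,x-q\rangle\ge\delta_1\|x-q\|^2-M.$$
Thus (4.5) and (B1) imply, for large $k$,
$$\|X_{k+1}-q\|^2\le(1-\delta_1a_k)\|X_k-q\|^2+Ma_k.$$
Hence $\{X_k\}$ is bounded, and so is $\{x_m\}$. ∎

Consequently, for each $q\in\Psi$ and all large $m$,
$$\|x_{m+1}-q\|^2\le\|x_m-q\|^2-cD_m+M_q\alpha_m.\tag{4.6}$$

Put $\tau_m=\sum_{n<m}\alpha_n$ and $s_k=\tau_{m_k}$. Define step functions by
$$\begin{aligned}(x(t),\beta(t),D(t))&=(x_m,\beta_m,D_m)&&\text{on }[\tau_m,\tau_{m+1}),\\(X(t),\bar\beta(t))&=(X_k,\bar\beta_k)&&\text{on }[s_k,s_{k+1}),\end{aligned}$$
and extend them to $t<0$ by their initial values. Let $\mathcal L$ be the set of weak* limits of $\beta(t_j+\cdot)$ with $t_j\to\infty$. This set is nonempty and invariant under translations. Since $a_k\to0$, the functions $\bar\beta(t_j+\cdot)$ have the same weak* limit as $\beta(t_j+\cdot)$.

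**Lemma 4.4.** *Every sequence $t_j\to\infty$ has a subsequence along which $X(t_j+t)\rightharpoonup\xi(t)\in\Psi$ for a.e. $t\in\mathbb R$.*

*Proof.* Fix $L>0$, and consider the blocks whose time intervals meet $[t_j-L,t_j+L]$. By (4.6), the sum of their $E_k$ is bounded independently of $j$. Summing over these blocks and using (4.4) and (B1), we get
$$\int_{t_j-L}^{t_j+L}\big(D(t)+\|x(t)-X(t)\|^2\big)\,dt\le M\sum_k a_k(\ell_kE_k+a_k^2)\to0.$$
After a diagonal extraction, the shifted integrands tend to zero a.e. on $\mathbb R$.

Let $\Psi_0$ be the intersection of $\Psi$ with the closed linear span of the iterates. This set is separable. By (4.3), for a.e. $t$ it contains every weak cluster point of $\{X(t_j+t)\}_j$.

For $q\in\Psi_0$, the functions $t\mapsto\|X(t_j+t)-q\|^2$ are uniformly bounded. By (4.6), their upward jumps on $[-L,L]$ have uniformly bounded sum, so their variations are uniformly bounded. Apply Helly's selection theorem, diagonally in $L$ and in $q$ from a countable dense subset of $\Psi_0$. Along the resulting subsequence, $\|X(t_j+t)-q\|$ converges for every $t$ and, by density, for every $q\in\Psi_0$. Lemma 2.3 completes the proof. ∎

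**Theorem 4.5 (Reduction principle).** *Let Assumptions A and B hold. Every sequence $t_j\to\infty$ has a subsequence along which*

- *$\beta(t_j+\cdot)$ converges weak\* to some $b\in\mathcal L$, and*
- *$x(t_j+\cdot)$ converges in norm, uniformly on compact intervals, to a bounded entire solution of (3.3).*

*In particular, $\{x_m\}$ is relatively compact in norm, $\operatorname{dist}(x_m,\Psi)\to0$, and $\|x_{m+1}-x_m\|\to0$.*

*Proof.* Pass to a subsequence with weak* limit $b$ for which Lemma 4.4 holds. Write
$$\xi_j(t)=X(t_j+t),\qquad b_j(t)=\bar\beta(t_j+t).$$
Compactness of $Q$ gives $Q\xi_j\to Q\xi$ in norm a.e. Thus $Q\xi$ is bounded and strongly measurable.

The set of $\beta\in\Delta$ for which $G_\beta+Q$ is $\delta$-strongly monotone is closed and convex. By (B2), it contains $b(t)$ for a.e. $t$. Lemma 2.5 therefore provides a bounded Lipschitz function $w:\mathbb R\to\Psi$ and a bounded measurable function $\nu$ such that
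$$w'+G_bw+Q(w-\xi)+\nu=0,\qquad \nu(t)\in N_\Psi(w(t))\quad\text{a.e.}\tag{4.7}$$

*Comparison over one block.* For fixed $j$, put
$$\sigma_k=s_k-t_j,\qquad q_k=w(\sigma_k),\qquad d_k=\|X_k-q_k\|^2.$$
Since $\|q_{k+1}-q_k\|\le Ma_k$, estimate (4.4) gives
$$d_{k+1}\le\|X_{k+1}-q_k\|^2-2\langle X_k-q_k,q_{k+1}-q_k\rangle+Ma_k\big(\sqrt{\ell_kE_k}+a_k\big).$$
Apply (4.5) with $q=q_k$. Its term $-cE_k$ absorbs the last term above, up to $M\ell_ka_k^2$. By (B2),
$$-\langle G_{\bar\beta_k}X_k,X_k-q_k\rangle\le-\delta d_k+\langle Q(X_k-q_k)-G_{\bar\beta_k}q_k,X_k-q_k\rangle.$$
Express $q_{k+1}-q_k$ by integrating (4.7). Replacing $q_k$ by $w(t)$ inside an integral over $[\sigma_k,\sigma_{k+1}]$ costs $O(a_k^2)$. We obtain
$$d_{k+1}\le(1-2\delta a_k)d_k+2\int_{\sigma_k}^{\sigma_{k+1}}h_j(t)\,dt+M\ell_ka_k^2,\tag{4.8}$$
where $M$ is independent of $j$, and
$$h_j=\sum_{i\in[N]}(b^i-b_j^i)\langle G_iw,\xi_j-w\rangle+\langle Q(\xi_j-\xi),\xi_j-w\rangle+\langle\nu,\xi_j-w\rangle.$$

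*The error term.* The functions $h_j$ are uniformly bounded. By dominated convergence, each function $\langle G_iw,\xi_j-w\rangle$ converges in $L^1_{\rm loc}$. Since $b-b_j\to0$ weak*, the first term of $h_j$ tends to zero weak*. The second term tends to zero a.e. The third tends a.e. to $\langle\nu,\xi-w\rangle$, which is nonpositive because $\xi(t)\in\Psi$. Consequently,
$$\limsup_j\int_Je^{2\delta t}h_j(t)\,dt\le0\qquad\text{for every bounded interval }J.\tag{4.9}$$

*Norm convergence.* Let $r_j\to r\in\mathbb R$, and let $k(j)$ be the block whose time interval contains $t_j+r_j$. Multiply (4.8) by $e^{2\delta(\sigma_{k+1}-r)}$, and sum from the block containing $t_j+r-L$ to the block $k(j)-1$. Since $(1-2\delta a_k)e^{2\delta a_k}\le1$, the sum telescopes. By (B1) and (4.9),
$$\limsup_jd_{k(j)}\le Me^{-2\delta L}+2\limsup_j\int_{r-L}^re^{2\delta(t-r)}h_j(t)\,dt\le Me^{-2\delta L},$$
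with $M$ independent of $L$. Letting $L\to\infty$ gives $X(t_j+r_j)\to w(r)$.

Summing (4.6) within block $k(j)$, with $q=w(r)$, now gives $x(t_j+r_j)\to w(r)$. As the convergent sequence $\{r_j\}$ was arbitrary, the convergence is locally uniform. We also have $\xi=w$ a.e., so (4.7) reduces to (3.3).

The last assertions follow by taking $t_j=\tau_{n_j}$ for arbitrary $n_j\to\infty$. ∎

Call $\hat\beta$ a *limit mean* of the weights if
$$\hat\beta=\lim_j\frac{\sum_{m\in W_j}\alpha_m\beta_m}{\sum_{m\in W_j}\alpha_m}$$
for integer intervals $W_j$ such that $\min W_j\to\infty$ and the denominators converge in $(0,\infty)$. By weak* compactness and $\alpha_m\to0$, the limit means are exactly the averages of members of $\mathcal L$ over bounded intervals. We say that the weights *have mean* $\hat\beta$ if $\hat\beta$ is their only limit mean.

**Theorem 4.6 (Main theorem).** *Let Assumptions A and B hold with $Q=0$, and let $x_0\in H$.*

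**(a)** *The sequence $\{x_m\}$ is relatively compact, and its cluster set is $\{w_b(0):b\in\mathcal L\}$.*

**(b)** *If $p_0\in\Psi$ and $p_{m+1}=P_\Psi(p_m-\alpha_mG_{\beta_m}p_m)$, then $\|x_m-p_m\|\to0$.*

**(c)** *The sequence $\{x_m\}$ converges strongly if and only if all limit means $\hat\beta$ have the same compromise solution $\bar x(\hat\beta)$. That point is then its limit. Otherwise $\{x_m\}$ does not converge even weakly.*

**(d)** *If (3.1) has a solution, it is unique and $\{x_m\}$ converges strongly to it.*

*Proof.* (a) For $b\in\mathcal L$, the operator $G_{b(t)}$ is $\delta$-strongly monotone a.e. Thus $w_b$ is the only bounded entire solution of (3.3), and Theorem 4.5 gives both inclusions.

(b) The sequence $\{p_m\}$ satisfies (4.1)–(4.3) with $D_m=0$, so Theorem 4.5 applies to it too. Every sequence of indices tending to infinity therefore has a subsequence along which $x_m$ and $p_m$ tend to the same point $w_b(0)$.

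(c) Each $G_{\hat\beta}$ is $\delta$-strongly monotone, so $\bar x(\hat\beta)$ is defined. By (a) and translation invariance of $\mathcal L$, we have $x_m\to p$ if and only if $w_b\equiv p$ for all $b\in\mathcal L$. This says that $p\in\Psi$ and that every $b\in\mathcal L$ takes its values a.e. in the closed convex set
$$\{\beta\in\Delta:\ -G_\beta p\in N_\Psi(p)\}.$$
By convexity and Lebesgue's differentiation theorem, this holds exactly when all interval averages of all $b\in\mathcal L$ lie in that set. Equivalently, $\bar x(\hat\beta)=p$ for every limit mean $\hat\beta$. Finally, weak and strong convergence coincide for a relatively compact sequence.

(d) By (3.2), a solution of (3.1) equals $\bar x(\hat\beta)$ for every limit mean. Apply (c). ∎

### 4.2. Sharpness of the Block Condition

For power-law steps, (B1) permits blocks of length $o(\alpha_m^{-1/2})$. On blocks of length comparable to $\alpha_m^{-1/2}$, the weights can resonate with a lower-level rotation.

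**Theorem 4.7.** *Let $0<\theta\le1$ and $\Gamma>0$. There are data in $\mathbb R^2$ with linear criteria, steps $\alpha_m=(m+m_*)^{-\theta}$, weights, a partition and a starting point with the following properties:*

- *Assumption A holds, (B2) and (B3) hold with $Q=0$, and (3.1) is solvable;*
- *the block means $\bar\beta_k$ converge, and $\limsup_k\ell_ka_k\le\Gamma$;*
- *$\|x_m\|\to\infty$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\mathbf i$. Choose $R>0$ with $64\pi^2R^2\le\Gamma$, and put $\Lambda=18+3/R^2$. Take $N=2$, $H_i=C_i=\mathbb C$, $T_i=I$, and
$$A_ix=Ax:=\frac{\mathbf ix}{2\max\{1,|x|\}},\qquad F_0x=x,\quad F_1x=\Lambda\overline x,\quad F_2x=-\Lambda\overline x,$$
where $\overline x$ is the complex conjugate. The operator $A$ is $\tfrac12$-Lipschitz. It is pseudomonotone because it is a positive function times a monotone operator. We have $S_i=\Psi=\{0\}$, so $0$ solves (3.1).

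Set $\mu^i=\eta^i=\lambda_0^i=1$, $\kappa_m^i=\tfrac12$ and $\phi_m^i=0$. Then $\lambda_m^i=1$ for all $m$. Write $x_m=\rho_me^{\mathbf i\psi_m}$, and define the weights recursively by
$$\beta_m^0=\tfrac13,\qquad \beta_m^1=\tfrac13-\tfrac{\varepsilon}6\cos2\psi_m,\qquad \beta_m^2=\tfrac13+\tfrac{\varepsilon}6\cos2\psi_m.$$
Here $\varepsilon\in\{0,1\}$ is constant on each block and is chosen below.

*One step.* Put $r_m=\rho_m\sqrt{\alpha_m}$, and suppose that $r_m\in[R/4,4R]$. The implied constants below depend only on $R$, and $m_*$ is taken sufficiently large. Steps 2–3 give $z_m^i=v_m^i+Z(v_m^i)$, where, for $|v|=\rho\ge1$,
$$Z(v)=-A(v-Av)=-v\,\frac{\mathbf i/(2\rho)+1/(4\rho^2)}{\sqrt{1+1/(4\rho^2)}}.$$
The derivative of $Z$ is $O(1/\rho)$, and $v_m^i-x_m=O(\alpha_m\rho_m)$. Hence
$$x_{m+1}=x_m+Z(x_m)-\alpha_mG_{\beta_m}x_m+O(\alpha_m).$$
Dividing by $x_m$ and taking logarithms gives
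$$\log\frac{x_{m+1}}{x_m}=-\frac{\mathbf i}{2\rho_m}+\alpha_m\left(\frac{\varepsilon\Lambda}3e^{-2\mathbf i\psi_m}\cos2\psi_m-\frac43-\frac1{8r_m^2}\right)+O(\alpha_m^{3/2}).\tag{4.10}$$
We also have $0\le\log(\alpha_m/\alpha_{m+1})\le\alpha_m$.

*One block.* Start with $r_0=R$. Suppose that block $k$ starts at $m$ with $r_m\in[R/2,2R]$. Give it length $\ell_k=\lceil4\pi\rho_m\rceil$. Choose $\varepsilon=1$ if $r_m<R$, and $\varepsilon=0$ otherwise.

By (4.10) and induction within the block, $\rho$, $\alpha$ and $r$ change by factors $1+O(\sqrt{\alpha_m})$. In particular, (4.10) remains valid throughout the block. Its imaginary part gives
$$\psi_{m+n}=\psi_m-2\pi n/\ell_k+O(\sqrt{\alpha_m}),\qquad0\le n\le\ell_k.$$
The $\alpha$-weighted block means of $\cos2\psi$ and $\cos^22\psi$ are therefore $O(\sqrt{\alpha_m})$ and $\tfrac12+O(\sqrt{\alpha_m})$, respectively. Summing real parts, we get
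$$\log\frac{r_{m+\ell_k}}{r_m}=a_k\left(\frac{\varepsilon\Lambda}6-\frac43-\frac1{8r_m^2}-\vartheta_k+O(\sqrt{\alpha_m})\right),\qquad0\le\vartheta_k\le\tfrac12.$$
The bracket is positive when $\varepsilon=1$ and negative when $\varepsilon=0$. Since $a_k=O(\sqrt{\alpha_m})$, the next block again starts with $r\in[R/2,2R]$.

*Conclusion.* The construction continues indefinitely, and $|x_m|\ge R/(4\sqrt{\alpha_m})\to\infty$. Moreover,
$$\limsup_k\ell_ka_k\le64\pi^2R^2,\qquad\bar\beta_k\to(\tfrac13,\tfrac13,\tfrac13).$$
Thus the linear operators $G_{\bar\beta_k}$ tend to $\tfrac43I$, which gives (B2) and (B3). ∎

## 5. Applications

### 5.1. Generic Weights

Fix data and parameters satisfying Assumption A. Let $B\subset\Delta$ be a nonempty compact convex set of vectors with positive coordinates, and suppose that $G_\beta$ is $\delta$-strongly monotone for all $\beta\in B$. The set of weights permitted in [1] is an example. Put
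$$\mathcal A=\{w_b(0):\ b:\mathbb R\to B\text{ measurable}\}.$$

**Theorem 5.1.** *The set $\mathcal A$ is compact and contains the cluster set for every weight sequence in $B^{\mathbb N}$. For a dense $G_\delta$ set of weight sequences in the product topology, the cluster set equals $\mathcal A$ for every starting point. Consequently:*

- *if $\bar x$ is constant on $B$, Algorithm 4.1 converges strongly for all weights in $B$;*
- *otherwise, it fails to converge weakly for generic weights in $B$.*

*Proof.* The containment follows from Theorem 4.6(a) with singleton blocks.

Let $\mathcal U$ be the space of measurable functions $\mathbb R\to B$, and fix a countable base of nonempty open sets for its weak* topology. For a basic set $U$ and an integer $n$, consider the weight sequences for which $\beta(t+\cdot)\in U$ for some $t\ge n$. They form an open set, because each map $\{\beta_m\}\mapsto\beta(t+\cdot)$ is continuous.

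This set is also dense. Keep any given finite initial segment and choose $b\in U$. Define each later $\beta_m$ to be the average of $b(\cdot-t)$ over $[\tau_m,\tau_{m+1})$. Since $\alpha_m\to0$, the resulting function $\beta(t+\cdot)$ lies in $U$ when $t$ is large.

By Baire's theorem, $\mathcal L=\mathcal U$ on a dense $G_\delta$ set. For these weights the cluster set is $\mathcal A$, which is therefore compact, and every point of $B$ is a limit mean. Theorem 4.6(c) gives the two alternatives. ∎

In Example 3.1, $\bar x(\beta)=\beta^1/3$. Thus, without solvability, the iterates can diverge under all the stated hypotheses of [1].

### 5.2. Stability with Respect to the Weights

For two weight sequences, define their discrepancy by
$$d=\limsup_{m\to\infty}\ \max\left\{\Big\|\sum_{n=m}^{m'}\alpha_n(\beta_n-\tilde\beta_n)\Big\|_1:\ m'\ge m,\ \sum_{n=m}^{m'}\alpha_n\le1\right\}.$$

**Theorem 5.2.** *Suppose that both weight sequences satisfy Assumptions A and B with $Q=0$ and modulus $\delta$. Fix $q\in\Psi$. Then the corresponding iterates satisfy*
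$$\limsup_m\|x_m-\tilde x_m\|\le C\sqrt d,$$
*where $C$ depends only on $\delta$, the Lipschitz constants of the $G_i$, and $\max_i\|G_iq\|$. With this dependence of $C$, the exponent $1/2$ cannot be increased, even in $\mathbb R^2$.*

*Proof.* By Theorem 4.5, it suffices to estimate $z(0)$, where $z=w_b-w_{\tilde b}$ and $\|\int_J(b-\tilde b)\|_1\le d$ on every interval $J$ of length at most one. Put $f_i=\langle G_iw_{\tilde b},z\rangle$. Monotonicity gives
$$\tfrac12(\|z\|^2)'\le-\delta\|z\|^2-\sum_i(b^i-\tilde b^i)f_i,$$
and hence
$$\|z(0)\|^2\le-2\int_{-\infty}^0e^{2\delta t}\sum_i(b^i-\tilde b^i)f_i\,dt.$$
By Lemma 2.5, the $f_i$ are bounded and Lipschitz, with constants of the stated kind. Integrating by parts on each interval $[-n-1,-n]$ and summing gives $\|z(0)\|^2\le C^2d$.

For optimality, let $0<\varepsilon\le1$, $N=2$, $H_i=\mathbb R^2$, $T_i=I$ and $A_i=0$. Take $C_1=C_2=\mathbb R^2$ and
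$$C_0=\Psi=\{(s,y):\ |y|\le\varepsilon s\}.$$
With $e=(0,1)$, set $F_0x=x$, $F_1x=x-8e$, $F_2x=x+8e$, $\mu^i=\tfrac12$ and $\eta^i=1$. The weights $(\tfrac12,\tfrac14+\tfrac u8,\tfrac14-\tfrac u8)$ give $G_\beta x=x-ue$.

For one sequence use $u=0$, so that $\tilde x_m\to0$. For the other use $u(\tau_m)$, where $u(t)$ alternates between $1$ and $-1$ on intervals of length $\varepsilon^2$. Then $d=\varepsilon^2/4$. The cluster set is the range of the bounded entire solution $(s(t),y(t))$ for $u(t)$, which is periodic by uniqueness.

Every normal vector $\nu$ to $\Psi$ satisfies $-\nu_1\ge\varepsilon|\nu_2|$. Therefore
$$s'+s\ge\varepsilon|u-y-y'|\ge\varepsilon(1-uy-uy').$$
Let $\hat s=\max s$. Averaging over a period and using $|y|\le\varepsilon\hat s$, we get $\hat s\ge\varepsilon-\varepsilon^2\hat s-2\hat s$. Thus $\hat s\ge\varepsilon/4=\sqrt d/2$. With $q=0$, the quantities that determine $C$ do not depend on $\varepsilon$. ∎

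A rescaling of Step 1 removes the dependence on the weights altogether.

**Corollary 5.3.** *Let Assumption A hold, and suppose that*
$$\hat G=\mu F+\sum_{i\in[N]}\eta^i\mu^iT_i^*F_iT_i$$
*is strongly monotone. Replace $\mu^i$ by $\mu^i/\beta_m^i$ in Step 1. Then, for every weight sequence satisfying (A3), the iterates converge strongly to the point of $\mathrm{VI}(\Psi,\hat G)$. This point solves (3.1) whenever (3.1) is solvable.*

*Proof.* The new coefficients are bounded, so the proof of Lemma 4.2 gives (4.1)–(4.3) with $\hat G$ in place of $G_{\beta_m}$. Apply Theorem 4.6 with singleton blocks and every $G_i$ replaced by $\hat G$. ∎

### 5.3. Nonconvex Criteria

Assumption B does not require a monotone aggregate. In finite dimensions, (B2) always holds with $Q$ a large multiple of $I$. In any dimension, suppose that $F$ is strongly monotone and that, for $i\ge1$, $T_i$ is compact and $F_i$ is bounded and $K_i$-Lipschitz. Then Assumption B holds with singleton blocks and
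$$Q=\sum_{i\ge1}\eta^i\mu^iK_iT_i^*T_i.$$
The next proof combines Theorem 4.5 with the Lyapunov argument of [4].

**Theorem 5.4.** *Let Assumptions A and B hold. Suppose that the weights have mean $\hat\beta$ and that $G_{\hat\beta}=\nabla f$. Put $\Sigma=\mathrm{VI}(\Psi,\nabla f)$. If $f(\Sigma)$ has empty interior, then $f(x_m)$ converges and every cluster point lies in $\Sigma$. If $\Sigma$ is at most countable, then $\{x_m\}$ converges strongly to a point of $\Sigma$.*

*Proof.* Here $\mathcal L$ contains only the constant function $\hat\beta$. By (2.1), each limiting trajectory satisfies $(f\circ w)'=-\|w'\|^2$ a.e. Hence $f(w(t))<f(w(0))$ for all $t>0$ unless $w(0)\in\Sigma$.

Suppose that $f(x_m)$ does not converge. Choose $\gamma\notin f(\Sigma)$ and $\gamma'$ with
$$\liminf f(x_m)<\gamma<\gamma'<\limsup f(x_m).$$
There are indices $n_j\le n_j'$, with $n_j\to\infty$, such that
$$f(x_{n_j-1})<\gamma,\qquad f(x_m)\ge\gamma\quad(n_j\le m\le n_j'),\qquad f(x_{n_j'})>\gamma'.$$
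Take a limiting trajectory $w$ along $t_j=\tau_{n_j}$. Since the increments of $\{x_m\}$ vanish, $f(w(0))=\gamma$. Hence $f(w(t))<\gamma$ for $t>0$. Uniform convergence on $[0,1]$ forces $\tau_{n_j'}>t_j+1$ for large $j$. But then $f(w(1))\ge\gamma$, a contradiction.

Thus $f(x_m)$ converges. It follows that $f$ is constant along every limiting trajectory, so every cluster point lies in $\Sigma$. The cluster set of a relatively compact sequence with vanishing increments is connected. If it is at most countable, it is a single point. ∎

## 6. Conclusion

Under Assumptions A and B, the iterates of Algorithm 4.1 approach trajectories of a projected dynamical system on the lower-level solution set. When $Q=0$, they converge exactly when all limit means of the weights select the same compromise solution. The solvable problem of [1] is one instance of this condition.

The results assume a feasible lower level and give no convergence rate in $m$. The behaviour of the method when $\Psi$ is empty is not addressed here.
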